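# The Asymptotic Risk of Optimally Pruned Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the first-order asymptotic error of the CART regression tree when one sample is used both to choose the splits and to compute the leaf means. The noise is Gaussian, and the regression function is smooth and satisfies an impurity-decrease condition. The best pruning has squared error of exact order $(\log\log n/n)^{2/(d+2)}$, with a log-periodic leading coefficient that is identified. Hence no pruning rule attains the rate $n^{-2/(d+2)}$ of a well-chosen fixed tree. Cost-complexity pruning has a sharp threshold at a penalty of $2\sigma^2\log\log n$ per leaf: it approaches the optimum just above this value and loses an unbounded factor below it. The iterated logarithm is caused by end cuts and disappears when they are forbidden.

**Keywords:** Regression Trees; CART; Pruning; End-Cut Preference; Minimal Penalty; Integrated Squared Error.
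**JEL codes:** C14; C38.

## 1 Introduction

Mohlin (2018) raises two questions about regression trees. What do the cells of an asymptotically optimal tree look like? And can an analytical penalty replace cross-validation in pruning? His calculations hold the partition fixed. In practice the partition is grown by the greedy CART algorithm of Breiman et al. (1984), from the same responses that are then averaged. This paper answers both questions for that tree.

For a fixed partition, one more cell adds about $\sigma^2/n$ to the risk, and the optimal cell balances this against the reduction in bias. The optimal cell of a greedy tree is determined differently. In each cell, a useful split near the middle competes with splits near the boundary, called end cuts. The best end cut lowers the residual sum of squares by about $2\sigma^2\log\log n$ by fitting noise alone. Once the useful split gains less than this, CART makes a long series of end cuts. A pruning cannot keep a later split without keeping these, and they cost more than all later splits can recover. So the best pruning stops where end cuts begin. At that point the variance is still negligible compared with the squared bias.

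Earlier work gives upper bounds for CART. Scornet et al. (2015) prove consistency for additive models. The oracle inequalities of Gey and Nédélec (2005) and Klusowski and Tian (2024) need a logarithmic penalty per leaf when the sample is reused. Under the sufficient impurity decrease condition of Chi et al. (2022), Mazumder and Wang (2023) obtain polynomial rates. The closest result is that of Xu, Cai and Tan (2026). Under this condition and further structural assumptions, they show that stopping at a gain of order $\log n$ gives pointwise minimax rates up to logarithms. I use their notion of a competitive split, and their insight that the noise level of the split criterion sets the cell size.

A regular grid attains $O(n^{-2/(d+2)})$ (Györfi et al. 2002, theorem 4.3), and Cattaneo and Farrell (2013) give expansions for fixed partitions. Tan et al. (2022) prove a lower bound of this order for additive models, when splits and means use separate samples. (The rate $n^{-2/3}$ in Mohlin (2018) is therefore the one-dimensional case.) As Mazumder and Wang note, lower bounds for partitions independent of the sample do not apply to CART. I know of no earlier determination of the exact order, or the constant, for pruned CART with a smooth signal.

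The preference for end cuts was noted by Breiman et al. (1984), and studied by Ishwaran (2015) and Cattaneo et al. (2022). For one split of pure noise, the value $2\sigma^2\log\log n$ comes from Darling and Erdős (1956). The difficulty here is to obtain it, from above and below, deep in a tree whose cells were selected by the same noise.

## 2 Model

### 2.1 Data

The observations $(X_i,Y_i)$, $i\le n$, are i.i.d., with $Y_i=m(X_i)+\xi_i$. The noise $\xi_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X_i$. The law $P$ of $X_i$ has a positive Lipschitz density $f$ on $[0,1]^d$, with $d$ fixed. The function $m$ is $C^2$ on the cube, and the slopes $\beta_j(x)=|\partial_jm(x)|$ are all nonzero at almost every $x$.

A *box* $A$ is a product of intervals, with side lengths $h_j(A)$. Write $m_A=\mathbb E[m(X)\mid X\in A]$ and $\omega_A=\sup_Am-\inf_Am$. A *split* $e$ cuts $A$ along one coordinate into boxes $A_1,A_2$. Its population gain is

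$$\delta_e=\frac{P(A_1)P(A_2)}{P(A)}(m_{A_1}-m_{A_2})^2 .$$

Let $\delta(A)$ be the largest such gain. I assume that, for some $\kappa>0$ and every box,

$$\delta(A)\ge\kappa P(A)\,\omega_A^2. \tag{1}$$

This is sufficient impurity decrease, with squared oscillation in place of variance. Two examples follow.

- The coordinates are independent and no partial derivative vanishes on the cube. Halving the longest side gives (1).
- The function $m$ is a sum of nonconstant polynomials, one in each coordinate, and $f$ is any density as above. Mazumder and Wang (2023, section 3) prove the variance version. Variance and squared oscillation are comparable for polynomials of bounded degree.

### 2.2 Trees

Let $N_A$ be the number of observations in $A$, and $\bar Y_A$ their mean response. For a split $e$ of $A$, put $N_e=N_A$, $\omega_e=\omega_A$ and $s_e=\min(N_{A_1},N_{A_2})$. The split is *admissible* if $s_e\ge b$, where the minimum leaf size satisfies $1\le b\le\log^2n$. Its *gain* is the reduction in the residual sum of squares (RSS),

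$$\Delta_e=\langle Y,\psi_e\rangle^2,\qquad \psi_e=\sqrt{\frac{N_{A_1}N_{A_2}}{N_A}}\left(\frac{1_{A_1}}{N_{A_1}}-\frac{1_{A_2}}{N_{A_2}}\right)\in\mathbb R^n .$$

CART starts from the cube and applies an admissible split of largest gain at every node that has one. Thresholds are placed midway between neighbouring observations, and ties are broken by any rule. A *pruning* $T$ is a subtree with the same root. It has $|T|$ leaves, and its predictor $\hat m_T$ equals $\bar Y_A$ on each leaf $A$.

### 2.3 Prediction Error

The average and integrated squared errors are

$$ASE(T)=\frac1n\sum_i\big(\hat m_T(X_i)-m(X_i)\big)^2,\qquad ISE(T)=\int(\hat m_T-m)^2\,dP .$$

Throughout, $R$ denotes $ASE$. If $b/\log n\to\infty$, it may denote either error.

Let $\mu=(m(X_i))_{i\le n}$, and let $\Pi_T$ be the projection on vectors that are constant on the leaves of $T$. Then

$$n\,ASE(T)=\|\mu-\Pi_T\mu\|^2+\|\Pi_T\xi\|^2 .$$

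Finally, put

$$L=\log\log n,\qquad \lambda_n=2\sigma^2L/n .$$

### 2.4 Limiting Cells

On a small box near $x$ the function $m$ is almost linear. Without noise, CART would then halve the side with the largest value of $w_j=\beta_j(x)h_j$. Halving preserves $\log_2h_j$ modulo one, so these fractional parts are inherited from the top of the tree.

Accordingly, define the *phase* $\vartheta_j(x)$ as $\log_2h_j(A)$ modulo one, where $A$ is the CART node of depth $\lfloor L\rfloor$ containing $x$ (or the leaf, if the path is shorter). There is also a deterministic version. Grow the infinite population tree by maximizing $\delta_e$. If the maximizer is unique at each of its nodes, one may instead take the limit of $\log_2h_j$ modulo one along the population path to $x$. This limit exists almost everywhere, and all results hold with either choice.

A *shape* at $x$ is a vector $w\in(0,\infty)^d$ with

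$$\log_2\big(w_j/\beta_j(x)\big)\equiv\vartheta_j(x)\pmod 1,\qquad \max_jw_j\le2\min_jw_j .$$

Its gain and its within-cell variance are

$$\gamma(x,w)=\frac{f(x)}{16}\,\max_jw_j^2\,\prod_j\frac{w_j}{\beta_j(x)},\qquad V(w)=\frac1{12}\sum_jw_j^2 .$$

The squared bias from stopping at gain $\lambda$ is

$$B(\lambda)=\int V(x,\lambda)\,dP(x),\qquad V(x,\lambda)=\max\{V(w): w\text{ a shape at }x,\ \gamma(x,w)\le\lambda\}. \tag{2}$$

## 3 Results

### 3.1 Preliminary Results

**Lemma 1** *The function $B$ is nondecreasing, $B(2^{d+2}\lambda)=4B(\lambda)$, and*

$$\frac d{48}\,I\le\frac{B(\lambda)}{(16\lambda)^{2/(d+2)}}\le\frac d3\,I,\qquad I=\int\Big(\prod_j\beta_j\Big)^{2/(d+2)}f^{d/(d+2)}\,dx .$$

So $B(\lambda)$ is $\lambda^{2/(d+2)}$ times a periodic function of $\log\lambda$.

**Lemma 2** *If $b/\log n\to\infty$, then $ISE(T)/ASE(T)\to1$ in probability, uniformly over prunings.*

The next lemma bounds the noise that greedy splits absorb. The proofs need both the constant 2 and the dependence on the balance of each split.

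**Lemma 3** *For every $\varepsilon>0$ there is a $C$ such that, with probability tending to one, every pruning satisfies*

$$\frac{\|\Pi_T\xi\|^2}{\sigma^2}\le(2+\varepsilon)\sum_{e\in T}\log\Big(1+\log\frac{N_e}{s_e}+\frac{s_e\omega_e^2}{\sigma^2}\Big)+C|T|\log L .$$

### 3.2 Optimal Pruning

**Theorem 1** *For every $\varepsilon\in(0,1)$, with probability tending to one,*

$$(1-\varepsilon)\,B\big((1-\varepsilon)\lambda_n\big)\le\min_TR(T)\le(1+\varepsilon)\,B\big((1+\varepsilon)\lambda_n\big),$$

*where the minimum is over all prunings. In particular, the minimum has exact order $(\log\log n/n)^{2/(d+2)}$ in probability.*

The minimizing tree may depend on both the sample and $m$. The lower bound therefore covers cross-validation, depth limits and every other rule for deciding which CART splits to keep.

If $B$ is deterministic and continuous, the theorem says that $\min_TR(T)/B(\lambda_n)\to1$ in probability. The inner factors $1\pm\varepsilon$ allow for jumps in $B$. Jumps occur, for example, when $m$ is linear and $f$ is uniform.

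### 3.3 Cost-Complexity Pruning

Let $T_\alpha$ minimize $RSS(T)+\alpha|T|$ over prunings. The penalty $\alpha$ may depend on the data, so $\sigma^2$ may be replaced by a consistent estimate.

**Theorem 2**

**(a)** *Suppose $\alpha/(2\sigma^2L)\to c\in(1,\infty)$ in probability. For every $\varepsilon\in(0,1)$, with probability tending to one,*

$$(1-\varepsilon)\,B\big((c-\varepsilon)\lambda_n\big)\le R(T_\alpha)\le(1+\varepsilon)\,B\big((c+\varepsilon)\lambda_n\big).$$

*Moreover, $\|\Pi_{T_\alpha}\xi\|^2/n=o_P(B(\lambda_n))$.*

**(b)** *If $0\le\alpha\le2c\sigma^2L$ for some $c<1$, then $R(T_\alpha)/B(\lambda_n)\to\infty$ in probability.*

Mohlin (2018) proposes to prune by minimizing a criterion $SISE$. In the present notation, $n\,SISE(T)=RSS(T)+2\sum_A\hat\sigma_A^2$, where $\hat\sigma_A^2$ is the sample variance in leaf $A$. This penalty is too small for a greedy tree.

**Corollary 1** *If $b\ge\log n$, the conclusion of theorem 2(b) holds for the pruning that minimizes $SISE$.*

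### 3.4 Trees without End Cuts

**Theorem 3** *Fix $0<\eta<\kappa/2$, and grow the tree with the additional requirement $s_e\ge\eta N_e$. Then $\min_TR(T)=O_P(n^{-2/(d+2)})$.*

Thus greedy growth and reuse of the sample do not by themselves slow the rate.

## 4 Discussion

The comparison with fixed trees is clearest for $d=1$. Averaging the squared bias in Mohlin's formula over the position of $x$ in its cell gives the optimal fixed width

$$h_{\rm fixed}(x)=\left(\frac{6\sigma^2}{nf(x)m'(x)^2}\right)^{1/3}.$$

The width selected by (2) at $\lambda_n$ lies between $h_{\rm CART}(x)/2$ and

$$h_{\rm CART}(x)=\left(\frac{32\sigma^2\log\log n}{nf(x)m'(x)^2}\right)^{1/3}.$$

Up to dyadic rounding, CART responds to the density, the slope and the noise level just as the optimal fixed tree does. Its cells are nevertheless too wide by a diverging factor.

The critical penalty is that of Hannan and Quinn (1979), and it also reflects a law of the iterated logarithm. In their setting the scales are sample sizes. Here they are the distances from a split to the boundary of its cell.

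Since $\log\log n$ grows very slowly, the formulas should not be read as accurate approximations at ordinary sample sizes. The proofs also use Gaussian noise of constant variance, and condition (1) excludes pure interactions that no single split detects.

## 5 Conclusion

The optimal size of a CART cell is set by the point at which end cuts begin to win. This point determines the rate, the leading coefficient and the critical pruning penalty. The corresponding results for heteroskedastic or heavy-tailed noise are left open.

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005), 'Theory of classification: a survey of some recent advances', *ESAIM: Probability and Statistics* **9**, 323–375.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984), *Classification and Regression Trees*, Wadsworth.

Cattaneo, M. D. and Farrell, M. H. (2013), 'Optimal convergence rates, Bahadur representation, and asymptotic normality of partitioning estimators', *Journal of Econometrics* **174**, 127–143.

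Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022), 'On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation', arXiv:2211.10805.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022), 'Asymptotic properties of high-dimensional random forests', *Annals of Statistics* **50**, 3415–3438.

Darling, D. A. and Erdős, P. (1956), 'A limit theorem for the maximum of normalized sums of independent random variables', *Duke Mathematical Journal* **23**, 143–155.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, Wiley.

Gey, S. and Nédélec, E. (2005), 'Model selection for CART regression trees', *IEEE Transactions on Information Theory* **51**, 658–670.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Hannan, E. J. and Quinn, B. G. (1979), 'The determination of the order of an autoregression', *Journal of the Royal Statistical Society B* **41**, 190–195.

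Ishwaran, H. (2015), 'The effect of splitting on random forests', *Machine Learning* **99**, 75–118.

Klusowski, J. M. and Tian, P. M. (2024), 'Large scale prediction with decision trees', *Journal of the American Statistical Association* **119**, 525–537.

Mazumder, R. and Wang, H. (2023), 'On the convergence of CART under sufficient impurity decrease condition', *NeurIPS* **36**, arXiv:2310.17114.

Mohlin, E. (2018), 'Asymptotically optimal regression trees', Working Paper 2018:12, Department of Economics, Lund University.

Scornet, E., Biau, G. and Vert, J.-P. (2015), 'Consistency of random forests', *Annals of Statistics* **43**, 1716–1741.

Tan, Y. S., Agarwal, A. and Yu, B. (2022), 'A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds', *AISTATS*, arXiv:2110.09626.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

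Xu, Z., Cai, Y. and Tan, Y. S. (2026), 'On stopping rules and spatial adaptation for CART', arXiv:2608.15649.

## 6 Appendix

### 6.1 Proofs: Preliminaries

By scaling, take $\sigma=1$. Constants $C$, and those implicit in $\gtrsim$ and $\asymp$, do not depend on $n$. Put $\theta_e=\langle\mu,\psi_e\rangle$ and $z_e=\langle\xi,\psi_e\rangle$, so that $\Delta_e=(\theta_e+z_e)^2$. The vectors $\psi_e$ of a tree are orthonormal, and together with the constants they span the range of $\Pi_T$. Write $\xi(D)=\sum_{X_i\in D}\xi_i$.

Three classical inequalities are used.

- *Prékopa:* a Gaussian distribution function is log-concave.
- *Harris:* increasing events of independent variables are positively correlated.
- *Slepian:* for a centred Gaussian vector $U$ and a fixed vector $g$, the probability that $U\ge-g$ coordinatewise does not decrease when covariances increase and variances stay fixed.

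With probability tending to one, for all boxes $D$ and all sets $H=D\cap\{m>y\}$,

$$|N_H-nP(H)|\le C\big(\sqrt{nP(H)\log n}+\log n\big), \tag{3}$$

$$|\xi(D)|\le C\sqrt{N_D\log n}. \tag{4}$$

The first is the relative deviation bound for a VC class (Boucheron et al. 2005, theorem 5.1). The second is a union bound over the at most $(n+1)^{2d}$ subsets of the sample cut out by boxes. Pathwise estimates below are made on these events.

Put $\epsilon_D=\sqrt{\log n/(nP(D))}$. When $\epsilon_D$ is small, (3) gives $N_D=(1+O(\epsilon_D))nP(D)$. Integrating (3) over $y$ shows that the sample mean and variance of $m$ in $D$ differ from their population values by $O(\epsilon_D\omega_D)$ and $O(\epsilon_D\omega_D^2)$. Hence every split satisfies

$$|z_e|\le C\sqrt{\log n},\qquad \theta_e^2\le s_e\omega_e^2,\qquad |\theta_e|=\sqrt{n\delta_e}+O\big(\omega_e\sqrt{\log n}\big). \tag{5}$$

In the last relation, if a child has mass $O(\log n/n)$, both main terms are of the size of the error.

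Suppose CART splits $A$ into $A_1,A_2$. Let $F$ consist of the observations of $A_1$ nearest to the cut, leaving at least $b$ others. Moving $F$ to $A_2$, with both predictions held fixed, cannot lower the RSS. Therefore

$$\operatorname{sign}(\bar Y_{A_1}-\bar Y_{A_2})\sum_{i\in F}\Big(Y_i-\frac{\bar Y_{A_1}+\bar Y_{A_2}}2\Big)\ge0, \tag{6}$$

and symmetrically for $A_2$.

**Proof of Lemma 1.** Monotonicity is immediate, and the scaling relation follows from the bijection $w\mapsto2w$ on shapes. Define $\Lambda$ by $\Lambda^{d+2}=16\lambda\prod_j\beta_j/f$. There is a shape with all entries in $(\Lambda/2,\Lambda]$, and it has $\gamma\le\lambda$. Conversely, $\gamma\le\lambda$ forces $\max_jw_j\le2\Lambda$. So $d\Lambda^2/48\le V(x,\lambda)\le d\Lambda^2/3$. Now integrate. ■

Shapes are ordered as follows. Suppose two shapes $w,w'$ have the same product, with $w_j>w_j'$ and $w_l<w_l'$. Then $2\ge w_j/w_l\ge4w'_j/w'_l\ge2$, which forces $(w_j,w_l)=(w'_l,w'_j)$. So the product determines a shape up to permutation. The shapes thus form a sequence along which both $\gamma$ and $V$ increase. The neighbours of $w$ are $w^-$, obtained by halving a largest entry, and $w^+$, obtained by doubling a smallest entry.

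**Proof of Lemma 2.** Every leaf $D$ has $\epsilon_D=o(1)$, uniformly. For any constant $y$, the sample and population averages of $(m-y)^2$ over $D$ differ by $O(\epsilon_D)(\omega_D^2+\omega_D|y-m_D|)$. By (1), $\kappa\omega_D^2\le\operatorname{Var}(m(X)\mid X\in D)$, so the relative difference is $O(\epsilon_D)$. Take $y=\bar Y_D$ and sum over leaves. ■

### 6.2 Proofs: Noise in a Greedy Tree

For a nondecreasing $g$ on $\{0,\dots,\ell\}$ with $g(0)=0$, put

$$\|g\|_*=\sum_{r=1}^{\ell}\frac{g(r)-g(r-1)}{\sqrt r}.$$

This quantity is additive in $g$. By summation by parts, it is also monotone in $g$.

**Lemma 4** *For a standard Gaussian random walk $S$,*

$$\Pr\big(S(u)\ge-g(u)\text{ for all }u\le\ell\big)\le C\ell^{-1/2}e^{C\|g\|_*}.$$

*If the barrier is lowered by a constant $y\ge1$, the bound holds with an extra factor $Cy$.*

**Proof.** Call the probability $\Phi(g)$. Let $\phi_r=\Pr(S(u)\ge0,\ u\le r)$. The Sparre Andersen formula gives $\phi_r=\binom{2r}r4^{-r}\asymp(r+1)^{-1/2}$. By cyclic symmetry, a Gaussian bridge of length $u$ stays nonnegative with probability $1/u$ (Feller 1971, chapter XII). Hence

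$$\frac{\partial\Phi}{\partial g(u)}\Big|_{g=0}=\frac{\phi_{\ell-u}}{u\sqrt{2\pi u}} .$$

The sum of these derivatives over $r\le u\le\ell$ is at most $C(r\ell)^{-1/2}$. The concave function $\log\Phi$ lies below its tangent at zero, so $\log\Phi(g)\le\log\phi_\ell+C\|g\|_*$.

For the second claim, intersect with the event $\{S(u)\ge0,\ u\le y^2\}$, which has probability $\gtrsim1/y$, and use Harris's inequality. On the intersection, $S(u)\ge-g(u)-y1\{u>y^2\}$. The added term has $\|\cdot\|_*\le1$. ■

**Proof of Lemma 3.** Condition on a design satisfying (3). We take a union bound over all trees built from admissible splits, weighting each by the probability that it satisfies (6).

*Step 1: Windows.* An *orientation* is a coordinate with an increasing or decreasing order. The *margin* of an observation in a node $A$ is the least of its $2d$ ranks in $A$.

For a split $e$ of $A$, list the observations of each child by distance from the cut. Let $J(u,u')$ count those among the first $u'$ of a list whose margin in $A$ is at most $u$. Let $\ell_e$ be the largest $\ell\in\{1,2,4,\dots\}$ such that

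1. $2\ell\le s_e-b$;
2. $\ell\omega_e^2\le1$;
3. $J(u,u')\le(uu')^{3/4}\ell^{-1/2}$ for both lists and all powers of two $u,u'\le\ell$.

The first $\ell_e$ entries of each list form a *walk*. Put $p_e=1/\ell_e$. If no such $\ell$ exists, there are no walks and $p_e=1$. Considering the smallest $\ell$ that fails gives

$$p_e\le\frac4{s_e-b+1}+2\omega_e^2+q_e,\qquad q_e=\sum_\ell\frac2\ell\,1\{\text{condition 1 holds and condition 3 fails at }\ell\}.$$

At most $2du$ observations have margin at most $u$, and each is among the first $u'$ entries of at most $2du'$ lists. So at most $C(uu')^{1/4}\ell^{1/2}$ splits of $A$ violate condition 3 at $(u,u')$. Summing over $u,u'$, at most $C\ell$ splits violate it at $\ell$. Each $\ell$ therefore contributes $O(1)$ to $\sum_eq_e$.

Under condition 1, only coordinates other than the split coordinate contribute to $J$. Two slabs $F,F'$ of $A$ in different coordinates satisfy $P(F\cap F')\le CP(F)P(F')/P(A)$. So (3) gives $J(u,u')\le C(uu'/N_A+\log n)$.

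A violation thus requires either $\ell\gtrsim N_A$, or $(uu')^{3/4}\le C\ell^{1/2}\log n$. The first case involves $O(1)$ values of $\ell$. In the second, at most $C\ell^{2/3}\log^3n$ splits are violators, so all $\ell\ge\log^9n$ together contribute $O(1)$. Hence $\sum_eq_e\le CL$.

Define

$$\pi_e=(1+\varepsilon)\log\big(1+\log(N_e/s_e)+s_e\omega_e^2\big)+\log(C'L).$$

Each value of $s_e$ occurs at most $2d$ times at a node. We have $\sum_{b\le s\le2b}(s-b+1)^{-1}\le CL$. The sums $\sum_{s\le N}s^{-1}(1+\log(N/s))^{-1-\varepsilon}$ and $\sum_{s\ge1}\omega^2(1+s\omega^2)^{-1-\varepsilon}$ are bounded uniformly in $N$ and $\omega$. So for large $C'$, at every node,

$$\sum_{e\text{ splits }A}p_e\exp(-\pi_e)\le1. \tag{7}$$

*Step 2: Overlap of walks.* Fix a tree $T$, a node $D$ and an orientation. Consider the walks with this orientation that belong to proper ancestors of $D$ and meet $D$. Number them from the deepest upward, with lengths $\ell_1,\ell_2,\dots$. Let $r_p(i)$ be the position of an observation $i$ of $D$ in the $p$th full list.

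The child on the other side of cut $p-1$ has at least $\ell_{p-1}$ observations, and they all precede $D$ in list $p$. Hence

$$r_p(i)\ge r_{p-1}(i)+\ell_{p-1},\qquad \ell_p\ge\min_{i\in D}r_p(i)>\ell_1+\dots+\ell_{p-1}. \tag{8}$$

So the positions of $i$ in successive walks that contain it at least double. Each is also at least the rank of $i$ within $D$. Summing over orientations, with $r_a(i)$ the position of $i$ in walk $a$, every leaf $D$ satisfies

$$\sum_{i\in D}\ \sum_{a\ni i}r_a(i)^{-1/2}\le C\sqrt{N_D}. \tag{9}$$

Now let $a'$ be a walk of length $\ell$ belonging to a split of $D$, and put $\varphi(u)=2\ell^{-1/4}\min(u,\ell)^{3/4}$. Define $\varphi_{a'a'}=\varphi$. If $a$ is a walk of a proper ancestor that first meets $D$ at position $u_0$, define $\varphi_{aa'}(u)=\varphi(u)1\{u\ge u_0\}$ for $u\le\ell_a$. In all other cases put $\varphi_{aa'}=0$.

The first $u$ entries of such an ancestor walk and the first $u'$ entries of $a'$ share at most

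$$\varphi_{aa'}(u)\,\varphi_{a'a'}(u') \tag{10}$$

observations. For $u\le\ell$ this follows from condition 3, after rounding up to powers of two. For $u>\ell$ it follows from the trivial bound $u'$. Walks not related in this way are disjoint.

For the $p$th walk $a$ in (8), with $\ell_0=0$,

$$\|\varphi_{aa'}\|_*\le C\min\{1,\ (\ell_p/\ell)^{1/4},\ (\ell/\ell_{p-1})^{1/2}\}.$$

The $\ell_p$ grow geometrically by (8). So, for every $a'$,

$$\sum_a\|\varphi_{aa'}\|_*^{1/2}\le C. \tag{11}$$

*Step 3: Decoupling.* Let $\zeta\in\mathbb R^n$ be standard Gaussian. Let $S_a$ be its partial sums along walk $a$, multiplied by any fixed sign. We claim that, for nondecreasing barriers $g_a$ with $g_a(0)=0$,

$$\Pr(S_a\ge-g_a\text{ for all }a)\le\exp\Big(C|T|+C\sum_a\|g_a\|_*\Big)\prod_{e\in T}p_e. \tag{12}$$

Take independent standard normals $Z_{aa'},Z_{a'}$ and independent standard walks $S'_a$. Put

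$$U_a=S_a+\sum_{a'}\varphi_{aa'}Z_{aa'},\qquad U'_a=S'_a+\sum_{a'}\varphi_{aa'}Z_{a'} .$$

Within each walk, $U$ and $U'$ have equal covariances. Between walks, those of $U'$ are at least as large, by (10).

For nonzero $\varphi_{aa'}$ let $y_{aa'}=\|\varphi_{aa'}\|_*^{-1/2}$. A standard normal exceeds $-y$ with probability at least $e^{-1/y}$. By (11), all the events $Z_{aa'}\ge-y_{aa'}$ hold together with probability at least $e^{-C|T|}$. Set $\tilde g_a=g_a+\sum_{a'}y_{aa'}\varphi_{aa'}$, so that $\sum_a\|\tilde g_a\|_*\le\sum_a\|g_a\|_*+C|T|$. Independence and Slepian's inequality give

$$e^{-C|T|}\Pr(S_a\ge-g_a\ \forall a)\le\Pr(U_a\ge-\tilde g_a\ \forall a)\le\Pr(U'_a\ge-\tilde g_a\ \forall a).$$

Given the $Z_{a'}$, the processes $U'_a$ are independent. By lemma 4 and (11), the last probability is at most

$$\mathbb E\exp\Big(C|T|+C\sum_a\|\tilde g_a\|_*+C\sum_{a'}|Z_{a'}|\Big)\prod_a\ell_a^{-1/2}.$$

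The product equals $\prod_ep_e$, and there are fewer than $2|T|$ walks. This proves (12).

*Step 4: Conditioning on the leaf means.* Put $v=\Pi_T\xi$ and $\xi^\perp=\xi-v$; these are independent. Let $v_i^*$ be the largest absolute average of $v$ over nodes of $T$ containing $i$. It is constant on leaves, and $\|v^*\|\le2\|v\|$ by Doob's inequality.

Given $v$, the signs in (6) are fixed. If $T$ is a pruning, (6) says that the signed partial sums of $\xi^\perp$ along each walk of $e$ are at least minus the partial sums of

$$\omega_e+|z_e|s_e^{-1/2}+2v_i^* .$$

Add to $\xi^\perp$ the vector $\sum_DZ_D1_D/\sqrt{N_D}$, with one independent standard normal $Z_D$ for each leaf. The result $\zeta$ is standard Gaussian and independent of $v$. Independently of $\xi$, all $|Z_D|\le1$ with probability at least $2^{-|T|}$. On that event $\zeta$ obeys the same barriers, with each increment enlarged by $N_D^{-1/2}$ for $i\in D$.

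By conditions 1 and 2, (9) and the Cauchy–Schwarz inequality, the enlarged barriers satisfy $\sum_a\|g_a\|_*\le C(|T|+\sqrt{|T|}\,\|v\|)$. So (12) yields

$$\Pr(T\text{ is a pruning}\mid v)\le\exp\big(C|T|+C\sqrt{|T|}\,\|v\|\big)\prod_{e\in T}p_e .$$

*Step 5: Summation.* Since $\|v\|^2\sim\chi^2_{|T|}$,

$$\mathbb E\Big[1\{T\text{ is a pruning}\}\,e^{\|v\|^2/(2+\varepsilon)}\Big]\le C^{|T|}\prod_{e\in T}p_e .$$

There are at most $4^r$ abstract binary trees with $r$ leaves. For each of them, (7) bounds the sum of $\prod_ep_e\exp(-\pi_e)$ over all choices of splits by one. So for large $C''$,

$$\mathbb E\sum_{\text{prunings }T}\exp\Big(\frac{\|\Pi_T\xi\|^2}{2+\varepsilon}-\sum_{e\in T}\pi_e-C''|T|\Big)\le1 .$$

By Markov's inequality, the sum is at most $L$ with probability at least $1-1/L$. Renaming $\varepsilon$ completes the proof. ■

### 6.3 Proofs: The Signal-Driven Part of the Tree

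Put

$$h=(L/n)^{1/(d+2)},\qquad k=h^{-d},\qquad G(A)=n\delta(A),$$

so that $nB(\lambda_n)\asymp nh^2=kL$. Let $W(A)$ be the sum of squared deviations of the values $m(X_i)$ in $A$ from their mean.

Fix $1<c_1<c_2$. Starting from the root, keep CART's split $e$ of a node $A$ as long as

$$G(A)>2c_2L,\qquad \Delta_e>2c_1L,\qquad n\delta_e\ge G(A)/2. \tag{13}$$

The last condition is competitiveness in the sense of Xu, Cai and Tan (2026). Call the resulting pruning $T_0$ the *skeleton*. A leaf of $T_0$ is *regular* if $G(A)\le2c_2L$, and *irregular* otherwise.

Any split along coordinate $j$ satisfies $\delta_e\le\min(P(A_1),P(A_2))\,\omega_A^2$ and $\delta_e\le CP(A)h_j(A)^2$. The second bound holds because $t\mapsto\mathbb E[m(X)\mid X\in A,X_j=t]$ is Lipschitz, uniformly in $A$. By (1), a competitive split therefore gives each child a fixed fraction of the volume, and cuts a side of length $\gtrsim\omega_A$.

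It follows that all sides of a skeleton node are $\gtrsim$ the oscillation of its parent. Using $G>2L$ at the parent,

$$\min_jh_j(A)\gtrsim\omega_A,\qquad \operatorname{vol}(A)\min_jh_j(A)^2\gtrsim h^{d+2}. \tag{14}$$

In particular $\operatorname{vol}(A)\gtrsim1/k$. Say that $A$ has *level* $q\in\{0,1,\dots\}$ when $k\operatorname{vol}(A)\asymp2^q$. Each point lies in $O(1)$ nodes of a given level. So there are $O(k2^{-q})$ nodes of level $q$, each with $G(A)\le CL8^q$, and $|T_0|\le Ck$. Uniformly over skeleton nodes, we also have

$$W(A)\le N_A\omega_A^2\le CG(A),\qquad \omega_A\sqrt{\log n}=o\big(\sqrt{G(A)}\big).$$

Define $\Xi(A)=\sup_D|\xi(D)|/\sqrt{nP(A)}$, with the supremum over boxes $D\subseteq A$. For a split inside a regular leaf put $\chi_e=\log(1+\log(N_e/s_e))$. Inside an irregular leaf put $\chi_e=L$. In both cases $\chi_e\le L+o(1)$.

**Lemma 5**

**(a)** *Over skeleton nodes, $\sum_A\Xi(A)^2=O_P(k)$. For each $x$, $\max_{A\ni x}\Xi(A)^2(k\operatorname{vol}A)^{-1/2}=O_P(1)$.*

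**(b)** *Uniformly over prunings $T\supseteq T_0$,*

$$\|\Pi_T\xi\|^2\le2\sum_{e\in T\setminus T_0}\chi_e+o_P(L)\,(k+|T|).$$

**(c)** *The sum of $G(A)$ over irregular leaves is $o_P(kL)$.*

**Proof.** (a) A fixed box $Q$ has $\mathbb E\,\Xi(Q)^2\le C$, by the maximal inequality for VC classes (van der Vaart and Wellner 1996, theorem 2.14.1). Round each side length of $A$ up to a power of two, and cover that side by two adjacent dyadic intervals of the rounded length. Intersecting with the cube gives a box $Q\supseteq A$ of comparable volume, so $\Xi(A)\le C\Xi(Q)$. Each $Q$ serves $O(1)$ nodes.

By (14), only $O((1+q)^d)$ vectors of rounded side lengths can occur at level $q$. So there are $O((1+q)^dk2^{-q})$ possible boxes $Q$, of which $O((1+q)^d)$ contain $x$. Summing expectations over $q$ proves both claims.

(b) By (5), all of (13) holds at a node where $G(A)$ exceeds a large multiple of $\log n$. So irregular leaves have $G(A)\le C\log n$. The logarithm in lemma 3 is then at most $L+O(1)$ inside irregular leaves, and at most $\chi_e+O(\log L)$ inside regular ones. At a skeleton split of level $q$ it is $O(\log L+q)$, and these terms sum to $O(k\log L)$. The claim follows since $\varepsilon$ is arbitrary.

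(c) Fix a small $\eta>0$. By (a), irregular leaves with $\Xi(A)>\eta^2\sqrt{G(A)}$ contribute $O_P(k)$.

At any other irregular leaf, every split with $s_e\ge\eta N_e$ has $|z_e|\le3\eta\sqrt{G(A)}$. This includes the population-optimal split. So CART's split has gain at least $(1-4\eta)^2G(A)>2c_1L$. If it had $s_e\ge\eta N_e$, it would also be competitive and would belong to $T_0$. Hence $s_e<\eta N_e$, which gives $\theta_e^2\le C\eta G(A)$ and $z_e^2\ge(1-C\sqrt\eta)G(A)$.

Add these splits to $T_0$ and apply (b). Since $2L<G(A)/c_2$ at each of them,

$$(1-C\sqrt\eta)\sum G(A)\le c_2^{-1}\sum G(A)+o_P(kL).$$

Choose $\eta$ so that $1-C\sqrt\eta>1/c_2$. ■

Let $\mathcal X_M$ be the set of points at distance at least $1/M$ from the boundary at which all $\beta_j\ge1/M$. These sets exhaust the cube up to a null set. Any box meeting $\mathcal X_M$ has $\omega_A\gtrsim\operatorname{diam}A$. So for skeleton nodes meeting $\mathcal X_M$, with constants depending on $M$,

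$$h_j(A)\asymp\omega_A\asymp\operatorname{vol}(A)^{1/d},\qquad G(A)\asymp L\,(k\operatorname{vol}A)^{1+2/d}. \tag{15}$$

Say that *almost all* leaves of $T_0$ have a property if the sum of $\max(G(A),L)$ over the other leaves is $o_P(kL)$. By (15), those other leaves then have total volume $o_P(1)$. Conversely, a set of leaves of total volume $o_P(1)$ has $o_P(k)$ members, and so is negligible in this sense by lemma 5(c). By Fubini's theorem, it therefore suffices to show that, for almost every $x$, the probability that its leaf is regular and lacks the property tends to zero. Error terms in such properties can be made uniform by letting a fixed tolerance decrease slowly.

For a box $D$ within distance $\rho$ of $x$, put $w_j(D)=\beta_j(x)h_j(D)$. If $e$ cuts side $j$ of $D$ at relative position $t$, Taylor expansion gives

$$\sqrt{\delta_e}=\sqrt{f(x)\operatorname{vol}D}\,\Big(\tfrac12w_j(D)\sqrt{t(1-t)}+O(\rho^2)\Big),\qquad \operatorname{Var}(m\mid D)=V(w(D))+O(\rho^3). \tag{16}$$

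**Lemma 6** *For almost every $x$, on the event that its skeleton leaf $A$ is regular, there is a shape $w$ at $x$ such that, up to factors $1+o_P(1)$,*

$$\gamma(x,w)\le c_2\lambda_n\le\gamma(x,w^+),\qquad G(A)=n\gamma(x,w),$$

$$W(A)=nP(A)V(w),\qquad W(A)-G(A)=nP(A)V(w^-).$$

**Proof.** Let $x\in\mathcal X_M$, and let $A_0\supset A_1\supset\cdots$ be its skeleton path. By (14) and (15), the sides of the leaf are $\asymp h$. Suppose $A_r$ is cut along side $j$ at relative position $t$. Comparing with the population-optimal split, and using (5) and (16),

$$2\sqrt{t(1-t)}\,w_j(A_r)\ge(1-C\epsilon_r)\max_lw_l(A_r),\qquad \epsilon_r=\operatorname{diam}A_r+\frac{\Xi(A_r)+\omega_{A_r}\sqrt{\log n}}{\sqrt{G(A_r)}} .$$

So the side cut is nearly a largest one, and $|t-1/2|\le C\sqrt{\epsilon_r}$. Volumes decrease geometrically along the path. Lemma 5(a) and (15) therefore give

$$\sum_{r\ge r_0}\sqrt{\epsilon_r}\le Ce^{-r_0/C}+o_P(1), \tag{17}$$

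uniformly in $r_0$.

Thus, beyond depth $\lfloor L\rfloor$, each $\log_2h_j$ changes by $o_P(1)$ modulo one. Every side is cut beyond that depth, since at that depth the sides are at least $C^{-L}\gg h$. Looking at the last cut of each side shows that $\max w_j\le(2+o_P(1))\min w_j$, for both the leaf and its parent.

Round these two vectors to the lattice given by the phase. If a rounded vector has largest-to-smallest ratio slightly above two, halve its largest entry and double its smallest. Up to permutation this changes the entries by factors $1+o_P(1)$. It lowers $V$ without widening the range of the entries, so a shape is reached within $2^d$ steps.

The products of the two resulting shapes differ by a factor of two, so they are $w$ and $w^+$ for some $w$. The claims now follow from (13) and (16), since $V(w)-V(w^-)=\max_jw_j^2/16$.

For the population tree, (17) holds without the random term, so its limiting phase exists. Suppose its maximizers are unique. At each fixed depth, the sample split has $\delta_e\ge(1-o_P(1))\delta(A_r)$. By continuity and induction, $A_r$ converges in probability to the population node, for every $x$ that lies on no population cut. Together with (17), this shows that the two phases differ by $o_P(1)$. The argument therefore applies to either. ■

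Call a split an *end cut* if $s_e<L^{-1/2}N_e$, and *central* otherwise. Call it *strong* if $\theta_e^2\ge1.8c_2L$.

**Lemma 7** *Almost all leaves $A$ of $T_0$ are regular and have the following properties, for all CART splits $e$ inside $A$.*

**(a)** *$\Delta_e=\theta_e^2+z_e^2+o(L)$ and $\theta_e^2\le G(A)+o(L)$.*

**(b)** *An end cut has $\theta_e^2=o(L)$. A central split has $\chi_e=o(L)$, and also $z_e^2=o(L)$ if $N_e\ge N_A/5$.*

**(c)** *At most one split is strong, and each of its children has volume at least $0.29\operatorname{vol}A$.*

**Proof.** By lemma 5, almost all leaves are regular with $\Xi(A)\le L^{1/8}$. In such a leaf,

$$|\theta_ez_e|\le2\omega_A\Xi(A)\sqrt{nP(A)}\le CL^{5/8},\qquad \theta_e^2\le CL\frac{s_e}{N_A},\qquad z_e^2\le CL^{1/4}\frac{N_A}{s_e}.$$

This gives (b) and the first part of (a). By (5) and (16), in almost all leaves a split of $D\subseteq A$ at relative position $t$ satisfies

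$$\theta_e^2\le4t(1-t)\,\frac{\operatorname{vol}D}{\operatorname{vol}A}\,G(A)+o(L).$$

This completes (a). A strong split must have $\operatorname{vol}D\ge0.89\operatorname{vol}A$ and $0.33\le t\le0.67$. One tree cannot contain two such splits inside $A$. ■

### 6.4 Proofs: End Cuts

Fix $x$ and $M$. Call a box *local* if it lies within sup-norm distance $Mh$ of $x$ and its sides are at least $h/M$.

**Lemma 8** *Let $0<\varepsilon<a<1$. With probability tending to one, whenever CART splits a local box into two local boxes, each child $D$ has a slab $F$ adjacent to the cut with*

$$e^{-(\log n)^a}\le N_F/N_D\le e^{-(\log n)^a/2},\qquad \xi(F)^2\ge2(a-\varepsilon)L\,N_F .$$

**Proof.** Condition on a design satisfying (3). Put $N_*=nh^d$ and $\ell=\lfloor N_*/\log n\rfloor$.

Suppose the cut is along coordinate $j$. Round the cross-section of the box inward to a grid of mesh $h/\log^3n$, and extend it over $[x_j-Mh,x_j+Mh]$ to form a *tube*. There are $(\log n)^{O(1)}$ possible tubes. Each has $O(N_*)$ observations, and hence $O(N_*)$ possible positions for the cut.

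On either side of the cut, let $S(u)$ be the sum of the noise of the first $u\le\ell$ observations in the tube. Let $F_u$ be the slab of the child that reaches to the $u$th of these. Its part outside the tube is a union of at most $2d$ boxes. By (3), this part contains $O(u/\log^3n+\log n)$ observations. By (4), its noise sum is $O(\sqrt u/\log n+\log n)$.

The oscillation of $m$ and the mean noise in each child are $O(\sqrt{\log n/N_*})$. Applying (6) to $F_u$ shows that, on each side and for a suitable sign,

$$\pm S(u)\ge-C\log n-g(u)\quad(u\le\ell),\qquad g(u)=C\big(u/\sqrt\ell+\sqrt u/\log n\big). \tag{18}$$

Here $\|g\|_*\le C$. For a fixed tube, position and pair of signs, the two sides are independent. By lemma 4, (18) holds on both with probability at most $(\log n)^{C}/N_*$.

Take integers $u_i=u_0\lceil\log^2n\rceil^i$ running from $N_*e^{-0.9(\log n)^a}$ up to $N_*e^{-0.6(\log n)^a}$. There are $\gtrsim(\log n)^a/L$ of them. With the sign in (18), the events

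$$\pm\big(S(u_i)-S(u_{i-1})\big)\ge\sqrt{(2a-\varepsilon)Lu_i} \tag{19}$$

are independent, each with probability $(\log n)^{-a+\varepsilon/2+o(1)}$. They all fail with probability at most $\exp(-(\log n)^{\varepsilon/3})$.

Their joint failure is decreasing in the signed steps, while (18) is increasing. By Harris's inequality, the probability of both is at most the product of the two probabilities. A union bound over tubes, positions and signs now shows that, with probability tending to one, every position satisfying (18) on both sides has an event (19) on each side.

Finally, $|S(u_{i-1})|=o(\sqrt{u_i})$ by (4), and $N_{F_{u_i}}=(1+o(1))u_i$. So $F=F_{u_i}$ has the required properties. ■

A *chain* is a sequence of $K+1$ successive CART splits starting at a leaf of $T_0$. After an end cut it continues in the larger child. After a central split it may continue in either child.

**Lemma 9** *Fix $K$ and $0.95<c_0<1<c_2<1.05$. For almost all leaves $A$ of $T_0$, every chain from $A$ has these properties:*

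- *each split has gain above $2c_0L$;*
- *each end cut has $z_e^2\ge L$;*
- *at most one split is central, and none is unless $G(A)\ge2c_0L$.*

**Proof.** Put $\eta_i=4^i\eta$, with $\eta>0$ so small that $2\eta_{K+1}<1-c_0$. For almost all leaves, every initial segment of a chain satisfies

$$\sum z_e^2\le2\sum\chi_e+\eta L. \tag{20}$$

To see this, attach one violating segment to each regular leaf that has one. Lemma 5(b), applied to the resulting pruning, shows that there are $o_P(k)$ such leaves.

Fix $x$ in some $\mathcal X_M$. Suppose its leaf $A$ is regular and satisfies (20) and lemma 7. After enlarging $M$, the leaf, its sibling and its parent are local. So are the node and children of a strong split inside $A$. Work on the event of lemma 8, with $\varepsilon=\eta$ and each $a=1-\eta_i$.

We show by induction that the $i$th split $e_i$ of a chain is one of the following:

- an end cut with $z_{e_i}^2\ge(2-3\eta_i)L$ and $\chi_{e_i}\ge(1-3\eta_i)L$;
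- a central split with $\theta_{e_i}^2\ge(2-3\eta_i)L$.

A split of the second kind is strong, so it occurs at most once.

Suppose the claim holds before step $i$. Let $D$ be the child entered at the central split if there has been one, and $D=A$ otherwise. Lemma 8 with $a=1-\eta_i$ gives a slab $F$ of $D$. The end cuts made since $D$ have removed at most $K$ boxes, containing in total at most

$$CN_D\exp\big(-(\log n)^{1-3\eta_i/4}\big)=o(N_F/\log n)$$

observations. By (4), this changes $\xi(F)$ by $o(\sqrt{N_F})$.

Cutting off what remains of $F$ is an admissible split of the current node. Its signal term is $o(1)$, as is the contribution of the mean noise in the other child. Since CART maximizes the gain,

$$\Delta_{e_i}\ge2(1-\eta_i-\eta)L-o(L)\ge(2-2.5\eta_i)L-o(L).$$

By lemma 7, this gain is carried, up to $o(L)$, by $\theta_{e_i}^2$ if $e_i$ is central and by $z_{e_i}^2$ if it is an end cut.

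In the latter case apply (20). Each earlier split $e_l$ has $2\chi_{e_l}-z_{e_l}^2\le3\eta_lL+o(L)$. Hence

$$2\chi_{e_i}\ge\Big(2-3\sum_{l\le i}\eta_l-\eta-o(1)\Big)L\ge(2-6\eta_i)L .$$

This completes the induction. The condition on $G(A)$ follows from lemma 7(a). ■

### 6.5 Proofs: Optimality

By lemma 2, it suffices to treat $R=ASE$.

**Proof of the lower bound in Theorem 1.** Take the constants of lemma 9 with $c_0>1-\varepsilon$. Choose $K$ so large that $W(A)\le KL$ for all regular leaves. Put $\lambda=(1-\varepsilon)\lambda_n$.

For any pruning $T$ and skeleton leaf $A$, the loss in $A$ satisfies

$$\mathcal L_T(A):=\sum_{X_i\in A}\big(\hat m_T(X_i)-m(X_i)\big)^2\ge\Big(W(A)-\sum\theta_e^2\Big)+\sum z_e^2, \tag{21}$$

where the sums run over the splits of $T$ inside $A$. The bracket is the sum of $W$ over the pieces into which $T$ divides $A$, so it is nonnegative. The inequality also holds when $T$ stops above $A$, because $\hat m_T$ is then constant on $A$.

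Let $A$ satisfy lemmas 7 and 9. If $T$ contains a whole chain from $A$, then $\mathcal L_T(A)\ge KL\ge W(A)$.

Otherwise, follow the chains until they leave $T$. They end in one or two pieces, reached through a bounded number of end cuts and at most one central split. Passing to the larger child of an end cut lowers $W$ by at most $2s_e\omega_A^2=o(L)$. The central split lowers the total by at most $G(A)+o(L)$. So, simultaneously for all $T$,

$$\mathcal L_T(A)\ge W(A)-G(A)\,1\{G(A)\ge2c_0L\}-o(L). \tag{22}$$

Now use lemma 6 at $x\in A$. With probability tending to one, $\gamma(x,w^+)>\lambda$, so $V(w)\ge V(x,\lambda)$. If the indicator in (22) equals one, then also $\gamma(x,w)>\lambda$, so $V(w^-)\ge V(x,\lambda)$. In both cases,

$$\min_T\frac{\mathcal L_T(A)}{nP(A)}\ge V(x,\lambda)-o_P(h^2).$$

The exceptional leaves have volume $o_P(1)$, and $V(x,\lambda)\le Ch^2$ uniformly. Integrating over $x$ and using bounded convergence gives $\min_TASE(T)\ge B(\lambda)-o_P(h^2)$. Since $B(\lambda)\asymp h^2$, the bound follows. ■

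**Proof of Theorem 2(b).** The tree $T_\alpha$ contains every pruning whose splits all have gain above $\alpha$. Otherwise, adding a missing split of least depth would lower the criterion.

Take $c_0>c$ in lemma 9. Then $T_\alpha$ contains $T_0$ and all chains from almost all its leaves. By (15), there are $\gtrsim k$ such leaves, with a constant independent of $K$. So $n\,ASE(T_\alpha)\gtrsim KkL$ with probability tending to one, and $K$ is arbitrary. ■

**Proof of Corollary 1.** By a chi-square tail bound and a union bound, with probability tending to one every box has $\sum_{X_i\in D}\xi_i^2\le C(N_D+\log n)$. So $\hat\sigma_D^2\le C$ at every node. Any split with gain above $2c_0L$ then lowers $SISE$, and the preceding proof applies. ■

**Proof of Theorem 2(a).** We may assume $\varepsilon<0.1$. Take $c<c_1<c_2<\min(1.05c,\ c+\varepsilon)$. The constants below do not depend on the choice of $c_1,c_2$ in this range.

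With probability tending to one, $T_\alpha\supseteq T_0$. Let $\nu$ be the number of additional splits, and let sums over $e$ run over these. Comparing $T_\alpha$ with $T_0$ gives

$$\alpha\nu\le\sum(\theta_e+z_e)^2. \tag{23}$$

By lemma 5, $\sum\theta_e^2\le\sum_AW(A)\le CkL$ and $\sum z_e^2\le2L\nu+o_P(L)(k+\nu)$. Since $c>1$, the triangle inequality in (23) gives $\nu\le Ck$ with probability tending to one.

Call a leaf exceptional if it fails lemma 7. Splits in exceptional leaves have $\sum\theta_e^2=o_P(kL)$. By the Cauchy–Schwarz inequality there, and lemma 7(a) elsewhere, $\sum|\theta_ez_e|=o_P(kL)$.

Let $\nu_1$ count the additional splits that are end cuts or lie in exceptional leaves. Let $\nu_2$ count the remaining ones that have $\theta_e^2<(2c-\varepsilon)L$. Lemmas 5(b) and 7 give

$$\sum z_e^2\le\|\Pi_{T_\alpha}\xi\|^2\le2L\nu_1+o_P(kL),$$

$$\sum\theta_e^2\le2c_2L(\nu-\nu_1-\nu_2)+(2c-\varepsilon)L\nu_2+o_P(kL).$$

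Substituting in (23) yields

$$(c-1)\nu_1+\tfrac\varepsilon2\,\nu_2\le C(c_2-c)k+o_P(k). \tag{24}$$

Since $c_2$ can be taken arbitrarily close to $c$, it follows that $\|\Pi_{T_\alpha}\xi\|^2=o_P(kL)$.

It remains to evaluate $\|\mu-\Pi_{T_\alpha}\mu\|^2=\sum_AW(A)-\sum\theta_e^2$. Irregular leaves contribute $o_P(kL)$. On regular leaves, $W(A)/(nP(A))$ is uniformly $O(h^2)$, and by lemma 6 it is at most $V(x,(c+\varepsilon)\lambda_n)+o_P(h^2)$. Bounded convergence gives the upper bound.

For the lower bound, the splits counted by $\nu_1$ and $\nu_2$ contribute at most $2cL\nu_2+o_P(kL)$ to $\sum\theta_e^2$. Every other additional split is strong. A leaf has at most one of these, and has one only if $G(A)\ge(2c-\varepsilon)L-o(L)$. So the bias term is at least

$$\sum_A\Big(W(A)-G(A)\,1\{G(A)\ge(2c-1.5\varepsilon)L\}\Big)-2cL\nu_2-o_P(kL).$$

By the argument following (22), the sum is at least $nB((c-\varepsilon)\lambda_n)-o_P(kL)$. By (24), the term $2cL\nu_2$ is an arbitrarily small multiple of $kL$ when $c_2$ is close to $c$. ■

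**Proof of the upper bound in Theorem 1.** Apply theorem 2(a) with $c=1+\varepsilon/2$ and tolerance $\varepsilon/2$. ■

**Proof of Theorem 3.** Define a skeleton of the restricted tree by keeping a split as long as $G(A)>1$ and $n\delta_e\ge G(A)/2$. Then (14) and lemma 5(a) hold with $h=n^{-1/(d+2)}$ and $k=h^{-d}$, by the same proofs.

Consider a leaf with $G(A)>1$. The population-optimal split gives each child at least a fraction $\kappa$ of the mass, so it is allowed by (3). Both it and the chosen split have $|z_e|\le C\Xi(A)$. The chosen split is not competitive, so comparing their gains using (5) gives $G(A)\le C\Xi(A)^2$.

Thus every leaf has loss $W(A)+\xi(A)^2/N_A\le C(1+\Xi(A)^2)$. The total is $O_P(k)$, and $k/n=n^{-2/(d+2)}$. The proof of lemma 2 applies to this tree unchanged. ■
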